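# On the Smoothed Complexity of the k-means Method under Low-Rank Noise: Lattices and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The `k-means` method has polynomial smoothed complexity when every coordinate is perturbed. When only $m$ coordinates of the $n$ points are perturbed, known arguments give a polynomial bound only for $m=\Omega(n/\log n)$. We show that for small $m$ the question is a cryptographic one. Consider Gaussian noise of inverse-polynomial relative size and any efficient seeding rule. If worst-case lattice problems are hard for polynomial-size circuits, then for every $\epsilon>0$, noise in $n^\epsilon$ directions per point makes the number of iterations polynomial with high probability. If the short integer solution problem is subexponentially hard, then $\log^{2+\epsilon}n$ directions suffice. Conversely, the first of these conclusions implies that one-way functions exist. We also prove, with no assumption, that $o(\log n)$ directions do not suffice: with four clusters and seeds fixed in advance, `k-means` can take $n^{\Omega((\log n)/m)}$ iterations.

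## 1 Introduction

The `k-means` method of Lloyd [13] clusters $n$ points by alternating two steps. It sends each point to the nearest of $k$ centers, and it moves each center to the mean of its points. The method is fast in practice and very slow in the worst case.

Arthur and Vassilvitskii [4] proved the first superpolynomial lower bound, and they proposed noise as the explanation for this discrepancy. After a random perturbation in $\Omega(n/\log n)$ dimensions, no two subsets of the data have nearly the same mean, so every iteration makes progress. They suggested adding such noise on purpose, and they asked whether the large number of dimensions could be avoided.

This was later settled for data in which *every* coordinate is noisy [3]. Much data is not of that kind. Categorical features are exact, the zeros of a sparse vector are exact, and measurement error may have low rank. In this paper we allow the data to be adversarial in most directions, and we ask how many noisy directions `k-means` needs.

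**Related Work** Vattani [22] improved the lower bound of [4] to $2^{\Omega(n)}$ in the plane, and Roughgarden and Wang [17] showed that predicting the output of `k-means` is PSPACE-complete. Neither result involves noise. Arthur, Manthey and Röglin [3] bounded the expected number of iterations by $O(n^{34}k^{34}d^8\sigma^{-6}\log^4 n)$, for arbitrary seeds, when points of $[0,1]^d$ receive Gaussian noise of deviation $\sigma$ in all coordinates. Their proof uses the fact that a point is unlikely to lie near a given hyperplane, which fails for low-rank noise. Shah and Silwal [19] also note that low-rank perturbations obstruct the analysis of `k-means`. When only $m$ coordinates are perturbed, the only polynomial bound we know of comes from the argument of [4], and it needs $m=\Omega(n/\log n)$.

Our upper bound builds on the worst-case to average-case reductions for lattices [1, 8, 15]. The closest work is that of Vafa and Vaikuntanathan [21] and of Bogdanov et al. [6], who show under lattice assumptions that short integer combinations of Gaussian vectors are hard to find. We use the same way of embedding a modular instance in Gaussian samples as [21]. Lattice assumptions have also been used to design streaming algorithms that resist bounded adversaries [2]. Here they bound the running time of an existing algorithm, and a cryptographic assumption turns out to be necessary.

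**Our Results** Suppose that each point receives independent Gaussian noise of deviation at least $\sigma$ in $m$ directions, which may vary from point to point. Suppose also that the dimension and the magnitude of the data relative to $\sigma$ are polynomial in $n$. Let $D$ be the diameter of the perturbed data.

1. *Few noisy directions suffice if lattice problems are hard* (Theorem 4.4). Take any $k$ and any efficient seeding rule, such as uniform seeding or `k-means++` [5]. If the short integer solution problem (SIS) is hard for polynomial-size circuits and $m\ge n^\epsilon$, then `k-means` takes $O(n^{5+\epsilon}(D/\sigma)^2)$ iterations with probability $1-n^{-\omega(1)}$. This assumption follows from the worst-case hardness of approximating shortest independent vectors in a lattice. If SIS is subexponentially hard, then $m\ge\log^{2+\epsilon}n$ suffices.

2. *A cryptographic assumption is necessary* (Corollary 3.8). If a polynomial bound holds in this setting for $m\ge n^\epsilon$ and every $\epsilon>0$, then one-way functions exist. In particular, an unconditional proof would show that $\mathrm P\ne\mathrm{NP}$.

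3. *Logarithmically many directions are necessary* (Corollary 3.6). For $1\le m\le c\log n$, where $c>0$ is a constant, there are instances with $k=4$ and seeds fixed in advance that take $n^{\Omega((\log n)/m)}$ iterations with high probability. This needs no assumption. The same lower bound holds in expectation for uniform and `k-means++` seeding.

Thus, under the subexponential assumption, the number of noisy directions that efficiently seeded `k-means` needs lies between $\Omega(\log n)$ and $\log^{2+\epsilon}n$.

The idea behind the upper bound is short. The argument of [4] shows that the map from a subset to its rounded mean is injective. For small $m$ this is false, but injectivity is more than we need. A long run of `k-means` *finds* two subsets with nearly equal means, so it is enough that the map be collision resistant. Most of the work lies in the converse. There we make `k-means` measure its own noise, search for groups of points whose noise cancels, and run a slow instance on those groups.

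Section 3 gives the lower bound construction and its consequences. Section 4 proves the upper bound, and Section 5 lists open problems.

## 2 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^d$, and let $c(S)$ denote the mean of the points indexed by $S$. Given $k$ centers, an *iteration* of `k-means` does the following.

1. Assign every point to its nearest center.
2. Discard any empty cluster, and replace the center of every other cluster $S$ by $c(S)$.

The method stops when an iteration leaves the partition unchanged.

**Definition 2.1.** *An* instance of noise rank $m$ *and level $\sigma$ consists of independent Gaussian vectors $x_1,\dots,x_n\in\mathbb R^d$ with arbitrary means, where each covariance matrix $\Sigma_i$ has at least $m$ eigenvalues that are at least $\sigma^2$. It is* aligned *if the noise is $N(0,\sigma^2I_m)$ in $m$ fixed coordinates and zero elsewhere. A family of instances is* polynomially bounded *if $d$ and $\max_i\mathbb E\|x_i\|^2/\sigma^2$ are at most $n^{O(1)}$.*

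**Definition 2.2.** *A possibly randomized function of the data is* efficient *if a randomized circuit of size $n^{O(1)}$ reproduces it, except with probability $2^{-\Omega(n)}$, from any approximation of the vectors $x_i/\sigma$ that is accurate to a suitable polynomial number of bits. A seeding rule is efficient if the first partition that it produces is efficient.*

The circuit may depend on the means and covariances. By Lemma 4.1 below, seeding at prescribed data points, at uniformly random data points, or by `k-means++` is efficient on polynomially bounded instances.

All hardness assumptions, including the existence of one-way functions, refer to non-uniform circuits. Logarithms are to base 2.

## 3 Lower Bounds

We first show that any algorithm for a random subset sum problem yields a slow instance for `k-means`. We then apply this to two algorithms. One exists unconditionally, and the other exists if there are no one-way functions.

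### 3.1 The Construction

For vectors $\xi_1,\xi_2,\ldots\in\mathbb R^m$, write $\xi(S)=\sum_{i\in S}\xi_i$.

**Definition 3.1.** *Let $m\le P$ and $2^{-P}\le\delta\le1$. A* $(P,m,\delta)$-solver *is a Boolean circuit of size at most $P$ that reads at most $P$ independent standard Gaussian vectors $\xi_i\in\mathbb R^m$, to at most $P$ binary places, and with probability at least $1/P$ outputs a nonempty set $S$ with $\|\xi(S)\|_\infty\le\delta$.*

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that a $(P,m,\delta)$-solver exists, that $P\ge C$, and that $n\ge P^C$ is even. Then there is a polynomially bounded aligned instance of noise rank $m$ on $n$ points such that `k-means`, seeded at four prescribed data points, takes at least $\delta^{-c}$ iterations with probability at least $1-C/P$.*

The proof has three ingredients. The first is a slow instance without noise whose margins we can quantify.

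**Lemma 3.2.** *There is a constant $C_1$ such that, for all integers $t\ge0$ and $G\ge4t+1$, there are unit vectors $f,y^*$ with $\langle f,y^*\rangle=-1/\sqrt2$ and vectors $v_1,\dots,v_{4t+1}$ of length at most $0.1$ with the following property. Run `k-means` from the centers $y^*$ and $f$ on the points $\pm v_i$ together with $G$ copies of each of $\pm f$. Then the run has more than $2^t$ iterations. In each of the first $2^t$ iterations, the two squared distances of every point differ by at least $2^{-C_1(t+1)}/G$, and the locations $0.9f$, $f$ and $1.1f$ prefer the second center by at least this margin.*

The proof is a recursion that resets and reruns a smaller instance, as in [4]. It is given in Appendix A.

We will replace each point of this instance by a group of points whose noise cancels. The difficulty is that `k-means` cannot read the digits of the noise, so it cannot run the solver directly. It can only compare distances. The second ingredient shows that comparisons are enough.

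**Definition 3.2.** *A* weighing program *is a randomized Boolean circuit with a hidden input $\xi_1,\dots,\xi_N\in\mathbb R^m$, a set size $s$, and a fixed sequence of slots. Each slot has a coordinate $j$ and a threshold $\theta$ that depend only on the coin tosses. The program may skip a slot, or it may name a set $S$ of size $s$ and learn whether $\xi(S)_j>\theta$. Such a query is* $\rho$-close *if $|\xi(S)_j-\theta|\le\rho\|\xi(S)\|_\infty$.*

**Lemma 3.3.** *Suppose that a $(P,m,\delta)$-solver exists and $P$ is large. Then there is a weighing program of size $\mathrm{poly}(P)$, with $P^3\le N\le P^4$ and thresholds $|\theta|\le2N^2$, that has the following properties, where $B=[-N,N]^{mN}$.*

1. *On every $\xi\in B$, it either gives up or outputs a set $S$ of size $s$ with $\|\xi(S)\|_\infty\le30\delta$.*
2. *For every $\xi\in B$ and $\rho>0$, it makes a $\rho$-close query with probability at most $(\rho+2^{-P})\,\mathrm{poly}(P)$.*
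3. *On standard Gaussian $\xi$, it gives up with probability at most $1/2$.*

*Proof.* For some $s$, the solver succeeds with a set of size $s$ with probability at least $P^{-2}$. Run it on $P^3$ disjoint batches and check its answers to $2P$ binary places. This gives a circuit $\mathcal A$ on $N$ vectors that always outputs a set $S$ of size $s$, and that achieves $\|\xi(S)\|_\infty\le3\delta$ except with probability $e^{-P}$.

Let $\gamma=1/(10N^2)$. To *weigh* a set $S$, start at the scale $r=N^2$ and repeat the following steps.

- If $r<30\delta$, output $S$ and halt.
- Choose a fresh uniform $P$-bit number $U\in[0,1)$. Compare every coordinate of $\xi(S)$ with every point of $\gamma r(\mathbb Z+U)\cap[-2r,2r]$. This locates $\xi(S)$ in a cube of side $\gamma r$.
- If the center of that cube has $\ell_\infty$ norm at most $0.4r$, halve $r$. Otherwise the weighing *ends at scale $r$*.

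For $\xi\in B$, the invariant $\|\xi(S)\|_\infty\le r$ holds throughout. This gives property 1. Since $U$ is independent of $S$, it also gives property 2. A weighing that ends at scale $r$ has $\|\xi(S)\|_\infty\ge0.3r$. There are $O(P)$ scales, and we reserve slots for each of them in every weighing.

The program works in rounds. In each round, let $K\subseteq B$ be the polytope of inputs consistent with all the answers so far. The program samples $\xi'$ from the standard Gaussian conditioned on $K$, and it weighs $S=\mathcal A(\xi')$. It gives up when the number of rounds reaches $N^2$ times the number of scales.

A log-concave density such as this one, on a rational polytope with nonempty interior, can be sampled within total variation distance $\eta$ in time polynomial in the description length, $N$ and $1/\eta$ [14]. We choose $\eta$ so that the total error is at most $0.1$, and we analyze an exact sampler.

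Condition on $\xi\in B$, which has probability at least $0.9$. Given the past, $\xi'$ has the same distribution as $\xi$. Hence the probability that a given round is reached and $\mathcal A$ fails on its sample is at most $2e^{-P}$. So with probability at least $0.9$, $\mathcal A$ never fails. We claim that the program then does not give up.

If it does, then $H=N^2$ rounds end at a common scale $r\ge30\delta$. Let $S_1,\dots,S_H$ be their sets, in order. We use a pigeonhole argument of Kane, Lovett and Moran [11]. Since $2^H>(H+1)^N$, two different subfamilies of the indicator vectors $\mathbf 1_{S_i}$ have the same sum. Therefore, for some $j$,
$$\mathbf 1_{S_j}=\sum_{i<j}a_i\mathbf 1_{S_i},\qquad a_i\in\{-1,0,1\}.$$
Let $\xi'$ be the sample that produced $S_j$. It is consistent with the earlier weighings, so $\|\xi(S_i)-\xi'(S_i)\|_\infty\le\gamma r$ for all $i<j$. It follows that
$$\|\xi(S_j)\|_\infty\le\|\xi'(S_j)\|_\infty+H\gamma r\le3\delta+0.1r\le0.2r,$$
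a contradiction. □

The third ingredient lets a circuit insert points into a run of `k-means` and remove them again.

**Definition 3.3.** *A* controlled configuration *in a Euclidean space $Y$ consists of* residents, *which are single points;* items, *which are pairs of points at a common position $y_i$; and* gates. *All positions have norm at most 2. There are two centers, seeded at two residents. In each iteration, every resident joins the nearer center. A point of item $i$ does the same, unless its squared distance to that center exceeds the* price $\pi_i$. *In that case it is* stored *and joins neither cluster.*

*Each gate $g$ has a time $\tau(g)\ge2$ and a bit $\chi_g$, which is 0 until it takes its final value in iteration $\tau(g)$. A* logic gate *takes a constant value, or the AND, OR, negation or copy of gates with earlier times. A* reading gate *records whether a given item was stored in iteration $\tau(g)-1$. The prices are*
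$$\pi_i=p_i-\sum_gL_{ig}\chi_g,$$
*evaluated after the previous iteration. The coefficients are arbitrary, except that a reading gate has $L_{ig}=1$ for its own item and $L_{ig}=0$ for all others.*

We say that the configuration has *size $M$* if $M$ bounds the dimension, the numbers of points and gates, all times, and all $|p_i|$ and $|L_{ig}|$. We will run it after adding to each point a noise vector from a subspace $Z\subseteq Y$. The run is *clean* as long as neither cluster is empty, there are no ties, the two points of each item make the same choice, and every comparison with a price has margin at least $1/M$.

**Lemma 3.4.** *Take a controlled configuration of size $M$ and any integer $W\ge\mathrm{poly}(M)$. We can give its points extra coordinates, add $2W$ anchor points and an even number $O(M)$ of other points, and seed two more centers at anchor points, so that the following holds. Suppose that every point receives noise in $Z$ of length at most $1/\mathrm{poly}(M)$. Then, as long as the controlled run is clean, ordinary `k-means` reproduces its two clusters. Moreover, some point changes cluster in each of these iterations up to iteration $M$.*

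*Proof.* We first express the gates as a symmetric threshold network driven by a clock, in the spirit of [16]. We then realize the network geometrically.

*The network.* Add clock gates $q_1,\dots,q_M$ with $L_{iq}=0$. Let $o_i\in\{0,1\}$ indicate whether item $i$ is stored. We want a symmetric matrix $K$ and biases $b_g$ such that the next value of $\chi_g$ is 1 exactly when
$$F_g=\sum_{g'}K_{gg'}\chi_{g'}+\sum_iL_{ig}o_i+b_g$$
is positive. Choose $1\ll E_1\ll E_2\ll E_3\ll\Lambda$, each exceeding the previous one by a large polynomial factor in $M$. The weights and biases are the sums of the following contributions.

- The function of a logic gate is the sign of an affine form in its inputs, with coefficients $\pm1$ and a half-integer constant. Use $E_1$ times this form. A reading gate gets bias $-1/2$.
- A logic or reading gate with time $\tau$ gets weight $E_2$ to $q_{\tau-1}$, weight $-E_2$ to $q_\tau$, and bias $-E_2$.
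- Consecutive clock gates are joined with weight $E_3$. The gate $q_1$ gets bias $E_3/2$, and the other clock gates get bias $-E_3/2$.
- Every diagonal entry is $\Lambda$.

The diagonal keeps a gate on once it is on. The $E_3$ terms turn $q_\tau$ on in iteration $\tau$. The $E_2$ terms prevent any other gate $g$ from turning on except in iteration $\tau(g)$, when they cancel. At that moment, the gates that use $g$ as an input are still off, so $g$ takes its intended value. Along the run, $|F_g|\ge1/2$.

*The points.* Let $\varepsilon$ be a small constant times $1/M$. Take orthonormal vectors $u_i$, one for each item. For $\Lambda$ large enough, $K/8-L^TL/(16\varepsilon^2)\succeq I$. Let $w'_g$ be vectors orthogonal to all $u_i$ that have this Gram matrix, and put $w_g=w'_g+\sum_iL_{ig}u_i/(4\varepsilon)$. Then $\langle w_g,w_{g'}\rangle=K_{gg'}/8$.

Define $w(\chi)=w_0+\sum_g(2\chi_g-1)w_g$. Choose $w_0$ so that $\langle w(0),w_g\rangle=b_g/4$ and $\|y_i\|^2-2\varepsilon\langle w(0),u_i\rangle=p_i$. Solving first for the $u_i$ components and then for the $w'_g$ components gives $\|w_0\|\le\mathrm{poly}(M)$. Now
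$$\|y_i\|^2-2\varepsilon\langle w(\chi),u_i\rangle=\pi_i,\qquad \Big\langle w(\chi)+\varepsilon\sum_io_iu_i,\;w_g\Big\rangle=\frac{F_g}4.\tag{1}$$

These vectors span a space $V$, which we take orthogonal to $Y$. Let $h,h'$ be two further orthonormal directions. The *mirror* is the isometry that fixes $Y$ and $h$ and negates $V$ and $h'$. Put $a=\sqrt W\varepsilon(h+h')$. The data set consists of the residents, the following points, and the mirror images of the following points:

- $y_i+\sqrt W\varepsilon(h'+u_i)$ for each item $i$;
- $\sqrt W(2\varepsilon h+w_g)$ for each gate $g$;
- $W$ anchors whose sum is $Wa+\sqrt Ww_0$.

The extra coordinates of the two points of an item cancel, as in the low-spread construction of [4].

The new clusters $J_+$ and $J_-$ are mirror images of each other. In state $(\chi,o)$, the cluster $J_+$ contains the unmirrored anchors, the unmirrored point of each stored item, and the points $\sqrt W(2\varepsilon h+(2\chi_g-1)w_g)$. Let $n_0$ be the number of gates. Without noise, the center of $J_+$ is $a+\Delta$, where
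$$\Delta=\frac{\sqrt W}{|J_+|}\Big(w(\chi)+\varepsilon n_0(h-h')+\varepsilon\sum_io_i(u_i-h)\Big)+\frac1{|J_+|}\sum_io_iy_i .$$
Write $Q$ for any quantity bounded in absolute value by a polynomial in $M$ that does not depend on $W$. Then $\|\Delta\|=Q/\sqrt W$. Place one anchor at the center for the state $\chi=0$, $o=\mathbf 1$, and let the other anchors coincide. This anchor and its mirror image are the new seeds.

*One iteration.* Suppose that the clusters have the form just described. The two old centers then lie in $Y$, so each point's preference between them is exactly as in the controlled run, noise included. For all other comparisons we first ignore the noise.

An anchor is at distance $O(1)$ from its own center and at distance at least $\sqrt W\varepsilon$ from the others. A resident is at distance $O(1)$ from the old centers and at distance at least $\sqrt W\varepsilon$ from the new ones.

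The unmirrored point of item $i$ has squared distance $2W\varepsilon^2+\|y_i-c\|^2$ to an old center $c$, and $6W\varepsilon^2+Q$ to the center of $J_-$. By (1), its squared distance to the center of $J_+$ is
$$\|y_i+\sqrt W\varepsilon(u_i-h)-\Delta\|^2=2W\varepsilon^2+\pi_i+O(\varepsilon^2M)+Q/W.$$
The error terms total less than $1/(2M)$. So this point joins $J_+$ exactly when the controlled run stores it.

The unmirrored point of gate $g$ has squared distance $W(2\varepsilon^2+\|w_g\|^2)+Q$ to the new centers, and at least $W(4\varepsilon^2+\|w_g\|^2)$ to the old ones. By (1), its squared distance to the center of $J_-$ exceeds that to the center of $J_+$ by
$$4\sqrt W\langle w_g,\Delta\rangle=\frac W{|J_+|}F_g .$$
So it joins $J_+$ exactly when $F_g>0$.

Mirror images behave symmetrically. The $Z$ components of all unperturbed points have length at most 2, so noise of length $\nu\le1$ changes each squared distance by $O(\nu)$. This is below all the margins above. The lemma follows by induction, the last claim being due to the clock. □

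*Proof of Theorem 3.1.* Take the program of Lemma 3.3, with its parameters $N$ and $s$. Apply Lemma 3.2 with $t=\lfloor\log(1/\delta)/C_1\rfloor$ and $G=16NmP$. Let $Y$ be the orthogonal sum of the space of that lemma and $Z=\mathbb R^m$. Every point will receive noise $N(0,\sigma^2I_m)$ in $Z$, where $\sigma=n^{-2}$. Except with probability $2^{-\Omega(n)}$, all noise vectors have length at most $\nu=1/n$.

We define a controlled configuration as follows.

- There are $2Gs$ residents. One is at $0.9f$, one is at $1.1f$, and the others are at $f$. The first cluster, the *pan*, is seeded at $0.9f$. The second, the *reference*, is seeded at $f$.
- There is one *pool* at each of the positions $\pm v_i$, there are $G$ pools at $-f$, and there is one pool at $y^*$. Each pool consists of $P$ *blocks* of $N$ items.
- For each slot of each block there is one more item, called a *sensor*.

Let $z_R$ be the mean noise of the residents, and let $\zeta_i$ be the mean noise of the two points of item $i$. The hidden input of a block is
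$$\xi_i=\frac{\sqrt2}\sigma(\zeta_i-z_R).$$
The gates run an independent copy of the weighing program on every block, taking the pools in the order listed. They keep one output set from each pool.

Suppose that all hidden inputs lie in $B$, that no query is $20\nu\sqrt m$-close, and that every pool yields a set. Then the run is clean and proceeds as follows.

1. To ask about a set $S$, the gates load $S$ into the pan and release a sensor that is almost equidistant from the two centers. The noise decides which cluster the sensor joins, and a reading gate records the outcome.
2. When all pools are finished, the gates load the set chosen at $y^*$ into the pan.
3. The gates then store that set and release the sets chosen from all the other pools. Each of these has mean noise very close to $z_R$, so the two clusters follow Lemma 3.2 for $2^t$ iterations.

Appendix B gives the sensor positions and the prices, and it verifies each step.

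It remains to bound the probability of the three suppositions. The entries of the hidden inputs are centered Gaussians of variance at most 2, so they all lie in $[-N,N]$ except with probability $1/P$. By property 2, a close query has probability at most $1/P$ when $C$ is large.

Given $z_R$, the blocks are independent, and the input of each is a standard Gaussian vector in $\mathbb R^{mN}$ plus a shift. The squared length of the shift has expectation $Nm/(Gs)$. So the length is at most $1/2$ except with probability $1/P$, and in that case the input is within total variation distance $1/4$ of a standard Gaussian. Each block then yields a set with probability at least $1/4$, and each of the $\mathrm{poly}(P)$ pools fails with probability at most $(3/4)^P$.

The total failure probability is $O(1/P)$. By averaging, we may fix all coin tosses, and with them the sensor positions. The configuration has size $M=\mathrm{poly}(P)$. Apply Lemma 3.4, choosing $W$ so that there are exactly $n$ points. The resulting instance is polynomially bounded, and its run has at least $\max(2,2^t)\ge\delta^{-1/(2C_1)}$ iterations. □

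### 3.2 Differencing

Our first solver is a variant of the differencing method of Karmarkar and Karp [12], which Turner, Meka and Rigollet [20] extended to vectors. We need sums rather than differences, so we include a proof.

**Proposition 3.5.** *For every large integer $L$ and every $1\le m\le L/20$, there is a $(2^{O(L)},m,2^{-L^2/(2m)})$-solver.*

*Proof.* Take $N=2^{8L}$ vectors and round their entries toward zero to $L^2$ binary places. Let $b=\lceil L/m\rceil$, $N_\ell=N/16^\ell$ and $r_\ell=N2^{-b\ell}$. At level $\ell\le L$ we hold $N_\ell$ disjoint groups whose sums lie in $[-r_\ell,r_\ell]^m$. With probability $1-o(1)$, the singletons serve as level 0.

Call two groups with sums $u,v$ *adjacent* if $\min(\|u-v\|_\infty,\|u+v\|_\infty)\le r_{\ell+1}$. Compute a maximal matching greedily, in order of indices. The cube $[-r_\ell,r_\ell]^m$ splits into $2^{(b+1)m}\le8^L\le N_\ell/2$ cubes of side $r_{\ell+1}$, and each contains the sum of at most one unmatched group. So there are at least $N_\ell/4$ matched pairs. Call a pair *good* if $\|u+v\|_\infty\le r_{\ell+1}$. The unions of the first $N_\ell/16$ good pairs form the next level.

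Negating all the vectors of one level-$\ell$ group preserves the input distribution. It also preserves all adjacencies at levels up to $\ell$ and the goodness of all earlier matched pairs, since each such pair lies inside the group or is disjoint from it. Hence, given the history, the current matching and the current sums up to sign, the signs are independent and uniform. The pairs are therefore good independently, each with probability at least $1/2$. By a Chernoff bound, the level fails with probability at most $e^{-N_\ell/64}$.

A group at level $L$ has a true sum of norm at most $r_L+N2^{-L^2}\le2^{8L+1-L^2/m}\le2^{-L^2/(2m)}$. □

Taking $L$ to be a small multiple of $\log n$ and $P=\lfloor n^{1/C}\rfloor$ in Theorem 3.1 gives our unconditional lower bound.

**Corollary 3.6.** *There is a constant $c>0$ such that, for all large even $n$ and all $1\le m\le c\log n$, there is a polynomially bounded aligned instance of noise rank $m$ on which `k-means`, seeded at four prescribed data points, takes at least $n^{c(\log n)/m}$ iterations with probability at least $1-n^{-c}$.*

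### 3.3 One-Way Functions

Our second solver inverts a function that plants a solution. The idea of using subset sum as a one-way function in this manner goes back to Impagliazzo and Naor [10].

**Proposition 3.7.** *If one-way functions do not exist, then there is an $(m^{O(1)},m,3\cdot2^{-m})$-solver for infinitely many $m$.*

*Proof.* Let $m\ge2$, $\delta=2^{-m}$, $s=m^2$ and $K=10s^2$. Take $s$ batches of $K$ standard Gaussian vectors, and consider the $K^s$ sets $S$ that contain one vector from each batch. Let $X$ count those with $\|\xi(S)\|_\infty\le\delta$. Each set is counted with the same probability $p\ge(\delta/(3\sqrt s))^m$, so $\mathbb EX=K^sp\ge10$.

Suppose that $S'$ shares $j<s$ vectors with $S$. Among intervals of a given length, the centered one has the largest Gaussian measure. So, given the vectors of $S$, the set $S'$ is counted with probability at most $(s/(s-j))^{m/2}p$. By convexity, $s/(s-j)\le s^{j/(s-1)}$, so this probability is at most $s^jp$. Therefore
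$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+\sum_{j<s}\binom sjK^{-j}s^j\le0.1+e^{0.1}<\frac54 .$$

The *planted* distribution chooses $S$ uniformly and then draws $\xi$ conditioned on $\|\xi(S)\|_\infty\le\delta$. Its density relative to the Gaussian is $X/\mathbb EX$. So the total variation distance between the two is $\frac12\mathbb E|X/\mathbb EX-1|\le\frac14$.

The planted distribution is easy to sample: draw the sum from a truncated Gaussian, and then draw the summands given their sum. Let $\Phi$ be a polynomial-time map from coin tosses to such a sample, rounded to $10m$ places, with statistical error at most $0.01$. We make $\Phi$ output all zeros whenever the rounded sum over the planted set has norm above $2\delta$. On each input length, $\Phi$ uses the largest $m$ for which it has enough coins.

If there are no one-way functions, then by Yao's amplification theorem [23], polynomial-size circuits invert $\Phi$ with probability at least $0.9$ on infinitely many input lengths. They therefore find a preimage of a rounded Gaussian input with probability at least $1/2$. Any preimage names a set whose rounded sum has norm at most $2\delta$, and whose true sum thus has norm at most $3\delta$. □

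Applying Theorem 3.1 with $n=m^{O(1)}$, we obtain the following.

**Corollary 3.8.** *If one-way functions do not exist, then there is an $\epsilon>0$ such that, for infinitely many $n$, there is a polynomially bounded aligned instance of noise rank at least $n^\epsilon$ on which `k-means`, seeded at four prescribed data points, takes at least $2^{n^\epsilon}$ iterations with probability $1-o(1)$.*

### 3.4 Random Seeding

**Proposition 3.9.** *Under uniform or `k-means++` seeding with $k=4$, the iteration bounds of Corollaries 3.6 and 3.8 hold with probability $n^{-O(1)}$. They hold in expectation after adjusting the constants.*

*Proof.* On the event used in the proof of Theorem 3.1, the four prescribed seeds are at mutual distances $\Omega(1)$, and the diameter is polynomial. Uniform seeding selects them with probability at least $n^{-4}$. The `k-means++` rule selects each new seed with probability proportional to its squared distance from the earlier seeds, so it selects them with probability $n^{-O(1)}$. □

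## 4 Upper Bounds

We have seen that `k-means` is slow if subsets with canceling noise are easy to find. We now show that it is fast under a standard assumption that makes them hard to find.

**Definition 4.1.** *The problem $\mathrm{SIS}(r,q)$ is as follows. Given a uniformly random matrix $A$ over $\mathbb Z_q$ with $r$ rows, find a nonzero integer vector $w$ with $Aw\equiv0\pmod q$ and $\|w\|\le q/r$. We say that SIS is* $B(r)$-hard *if, for all large $r$, all primes $q\le B(r)$ and any number of columns, no randomized circuit of size $B(r)$ succeeds with probability $1/B(r)$ or more. It is* polynomially hard *if it is $r^C$-hard for every $C$. It is* subexponentially hard *if it is $2^{r^\alpha}$-hard for every $0<\alpha<1/2$.*

For polynomially bounded parameters and a prime $q\ge\beta\cdot\omega(\sqrt{r\log r})$, finding a solution of length at most $\beta$ with non-negligible probability is as hard as approximating the shortest independent vectors problem within a factor $\beta\cdot\tilde O(\sqrt r)$ on every $r$-dimensional lattice [8, 15]. So SIS is polynomially hard unless polynomial-size circuits achieve a polynomial approximation factor in infinitely many dimensions. The subexponential assumption corresponds to the limit of the known lattice algorithms; see the discussion in [21].

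Throughout this section, instances are polynomially bounded and $m\ge1$. We first check that finite precision is enough to follow a run.

**Lemma 4.1.** *Except with probability $2^{-n}$, every index $i$ and all disjoint nonempty sets $S,T$ satisfy*
$$\big|\,\|x_i-c(S)\|^2-\|x_i-c(T)\|^2\,\big|\ge2^{-10n}\sigma^2 .$$
*Consequently, under efficient seeding, the list of the first $n^{O(1)}$ partitions is an efficient function of the data.*

*Proof.* Choose $j\in S\cup T$ with $j\ne i$. Fix everything except the component of $x_j$ along a top eigenvector of $\Sigma_j$. The difference is then a quadratic in a standard Gaussian variable, and its leading coefficient has magnitude at least $\sigma^2/n^2$. A monic quadratic has magnitude at most $u$ on a set of length at most $2\sqrt{2u}$. So the inequality fails with probability at most $2n2^{-5n}$. Take a union bound over the at most $n3^n$ choices. □

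Next we bring the noise of all the points into one low-dimensional space. Let $r$ be an integer with $\ln n\le r\le\min(m/16,n)$. Put $\sigma_0=\sigma$ if the instance is aligned, and $\sigma_0=\sigma/(7\sqrt n)$ otherwise.

**Lemma 4.2.** *There is a linear map $\Pi:\mathbb R^d\to\mathbb R^r$ of norm at most 1 such that $\Pi\Sigma_i\Pi^T\succeq\sigma_0^2I$ for all $i$.*

*Proof.* In the aligned case, project onto $r$ noisy coordinates. Otherwise, let $V_i$ be spanned by the top $16r$ eigenvectors of $\Sigma_i$, and let $\Gamma$ be a standard Gaussian linear map from $V=\sum_iV_i$ to $\mathbb R^r$.

For an $r\times b$ standard Gaussian matrix with $b\ge r$, each of the bounds $s_{\min}\ge\sqrt b-\sqrt r-u$ and $s_{\max}\le\sqrt b+\sqrt r+u$ on the singular values fails with probability at most $e^{-u^2/2}$ [7]. Take $u=2\sqrt r$. Since $(n+1)e^{-2r}<1$, some $\Gamma$ has norm at most $7\sqrt{rn}$ and has $s_{\min}\ge\sqrt r$ on every $V_i$. Let $\Pi$ be the projection onto $V$ followed by $\Gamma/(7\sqrt{rn})$. □

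The following lemma replaces the separation lemma of [4]. Set
$$\kappa=\frac{\sigma_0}{7r^{3/2}\sqrt{\ln n}},$$
and call a pair of distinct nonempty sets $S,T$ a *collision* if $\|c(S)-c(T)\|\le\kappa/(|S||T|)$.

**Lemma 4.3.** *Suppose that an efficient function of the data is a collision with probability $p$. Then, for some prime $q\le14n^2r^{3/2}$, a randomized circuit of size $n^{O(1)}$ solves $\mathrm{SIS}(r,q)$ with probability at least $p/4-2^{-\Omega(n)}$.*

*Proof.* Choose a prime $q$ between $6n^2r^{3/2}$ and $14n^2r^{3/2}$, and let $\eta=\sigma_0/\sqrt{\ln n}$. Then $\kappa\le2n^2\eta/q$. Write the SIS input as $[A_1\,|\,A_2]$, where the parts have $n$ and $r$ columns. With probability at least $1/2$, the matrix $A_2$ is invertible. In that case $A=A_2^{-1}A_1$ is uniform. Let $a_i$ be its columns, and draw independent uniform vectors $U_i\in[0,1)^r$. We will generate data satisfying
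$$\Pi x_i\equiv\frac\eta q(a_i+U_i)\pmod{\eta\mathbb Z^r}.\tag{2}$$

Write $x_i=\mu_i+M_ig_i$, with $g_i$ a standard Gaussian vector. After an orthogonal change of $g_i$, the matrix $\Pi M_i$ is lower triangular. By Lemma 4.2, its diagonal entries have magnitude at least $\sigma_0$. Given the earlier coordinates of $g_i$, row $j$ of (2) therefore confines the $j$-th coordinate to an arithmetic progression with step $\lambda\le1/\sqrt{\ln n}$. We sample that coordinate from the Gaussian restricted to this progression. Coordinates beyond the $r$-th are sampled freely.

The only difference from the true distribution is that each of these $nr$ residues modulo $\lambda$ is uniform. By Poisson summation, the true density of such a residue, relative to the uniform one, is at most
$$\sum_{z\in\mathbb Z}e^{-2\pi^2z^2/\lambda^2}\le1+3n^{-19}.$$
So the true distribution of the data has density at most 2 relative to ours, and we obtain a collision with probability at least $p/2$.

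All the steps $\lambda$ are at least $n^{-O(1)}$, and the Gaussians may be truncated at $\pm n$. So a polynomial-size circuit, with approximations of $\mu_i$, $M_i$ and $\Pi$ built in, can perform this sampling to any polynomial number of bits with error probability $2^{-\Omega(n)}$.

Given a collision, let $w=|T|\mathbf 1_S-|S|\mathbf 1_T$. This integer vector is nonzero, it has $\|w\|_1\le2n^2$, and it satisfies $\|\sum_iw_ix_i\|\le\kappa$. By (2),
$$e=\frac q\eta\,\Pi\sum_iw_ix_i-\sum_iw_iU_i$$
is an integer vector congruent to $Aw$ modulo $q$. Also $\|e\|_\infty\le4n^2<q/2$, so $e$ can be computed from $Aw$. Finally, $[A_1\,|\,A_2](w,-e)\equiv0\pmod q$ and $\|(w,-e)\|\le6n^2\sqrt r\le q/r$. □

**Theorem 4.4.** *Fix $0<\epsilon\le1$. Consider polynomially bounded instances of noise rank $m$ and level $\sigma$, with any $k$ and any efficient seeding rule. Let $D$ be the diameter of the data. The following hold with probability $1-n^{-\omega(1)}$.*

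*(a) If SIS is polynomially hard and $m\ge n^\epsilon$, then `k-means` takes $O(n^{5+\epsilon}(D/\sigma)^2)$ iterations.*

*(b) If SIS is subexponentially hard and $m\ge\log^{2+\epsilon}n$, then `k-means` takes $O(n^5(D/\sigma)^2\log^9n)$ iterations.*

*For aligned instances, both bounds improve by a factor of $n$.*

*Proof.* Take $r=\lceil n^{\epsilon/4}\rceil$ in case (a), and $r=\lceil\log^{2+\epsilon/2}n\rceil$ in case (b). In either case, the assumption rules out circuits of size $n^{O(1)}$ that solve $\mathrm{SIS}(r,q)$, for a prime $q\le n^{O(1)}$, with probability $n^{-O(1)}$. For (b), this follows by choosing $\alpha<1/2$ with $\alpha(2+\epsilon/2)>1$.

As in [4], let $\phi$ be the sum of the squared distances from the points to the means of their clusters. After the first iteration, $\phi\le nD^2$. Reassigning points to nearer centers does not increase the cost. If a later iteration changes the partition, then some cluster changes from a set $S$ to a different nonempty set $T$, and recomputing its center lowers the cost by $|T|\,\|c(S)-c(T)\|^2$. Unless $S,T$ is a collision, this exceeds $\kappa^2/n^3$.

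Let $T_0=3+\lceil n^4D^2/\kappa^2\rceil$. A run with more than $T_0$ iterations must therefore contain a collision within its first $T_0$ iterations. Except with probability $2^{-\Omega(n)}$, we have $1\le D/\sigma\le n^{O(1)}$, and then $T_0$ is at most a fixed polynomial $T_1(n)$.

Now pick a random cluster and a random iteration among the first $T_1(n)$, and output that cluster before and after the iteration. By Lemma 4.1, this function is efficient. If the run exceeded $T_0$ iterations with probability $n^{-O(1)}$ for infinitely many $n$, then this function would be a collision with probability $n^{-O(1)}$. Lemma 4.3 would then contradict the assumption.

So with probability $1-n^{-\omega(1)}$, the number of iterations is at most
$$T_0=O\big(n^4r^3(D/\sigma_0)^2\log n\big).$$
Substituting $r$ and $\sigma_0$ gives the stated bounds. □

By Corollary 3.8, the conclusion of part (a), taken for all $\epsilon$, implies that one-way functions exist. By Proposition 3.9, this remains true if the conclusion is asserted only for uniform seeding, or only for `k-means++`.

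We mention two applications of part (b), both under its hypotheses. First, the modification of `k-means` proposed in [4] becomes much cheaper: appending $\log^{2+\epsilon}n$ Gaussian coordinates to the data gives $\tilde O(n^4(D/\sigma)^2)$ iterations. Second, the theorem covers zero-preserving perturbations [18], in which only the nonzero entries receive noise, provided that every point has at least $\log^{2+\epsilon}n$ nonzero entries.

Theorem 4.4 does not subsume the bound of [3] for fully perturbed data. That bound has much larger exponents, but it is unconditional, it holds in expectation, and it allows seeds chosen with unlimited computation.

## 5 Further Work

A gap remains between $\log n$ and $\log^{2+\epsilon}n$ noisy directions. We conjecture that $\omega(\log n)$ directions suffice under efficient seeding. By Theorem 3.1, this would imply that polynomial-size solvers cannot reach superpolynomial accuracy in superlogarithmic dimension.

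Our two implications place the speed of `k-means` between lattice hardness and the existence of one-way functions. It would be interesting to find a natural assumption that is exactly equivalent to it. Finally, our lower bound uses polynomially many noiseless coordinates, and we do not know how few would do when the seeds are fixed in advance.

## A The slow instance of Lemma 3.2

We build a network with states $\chi\in\{0,1\}^{4t+1}$. In each step, all units update at once, and unit $i$ is on afterward exactly when its *field* $F_i=(K\chi+b)_i$ is positive. Symmetric networks with exponentially long runs are classical [9]. We also need $K$ to be positive definite.

Level 0 has one unit $\varphi_0$. Each level $1\le\ell\le t$ has four units $\alpha_\ell,\beta_\ell,\gamma_\ell,\varphi_\ell$. Let $\Lambda_\ell=10^{6(\ell+1)}$. Table 1 gives the symmetric matrix $K$.

| Pair | Weight |
|---|---|
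| a unit of level $\ell$ with itself | $\Lambda_\ell$ |
| $\alpha_\ell\beta_\ell$ and $\beta_\ell\gamma_\ell$ | $\Lambda_\ell/10$ |
| $\alpha_\ell\varphi_{\ell-1}$, $\varphi_\ell\varphi_{\ell-1}$ and $\varphi_\ell\gamma_\ell$ | $1$ |
| $\gamma_\ell\varphi_{\ell-1}$ | $-1$ |
| $\beta_\ell$ with each unit of level $j<\ell$ | $-10^{\ell-j}\Lambda_j$ |
| $\gamma_\ell$ with each unit of level $j<\ell$ | $10^{\ell-j}\Lambda_j$ |

Table 1: The weights. A pair that appears twice receives the sum.

The biases are $1/2$ for $\varphi_0$, $-1/2$ for $\alpha_\ell$, $1/2-\Lambda_\ell/20$ for $\beta_\ell$ and $\gamma_\ell$, and $-3/2$ for $\varphi_\ell$. Every field is an odd multiple of $1/2$, and all entries have magnitude $2^{O(t+1)}$.

*Positive definiteness.* Rescale $K$ symmetrically to have unit diagonal. In each row, the off-diagonal entries within the same level total at most $0.21$. An entry between levels at distance $i\ge1$ has magnitude at most $2\cdot100^{-i}$, and a row has at most eight such entries. So the off-diagonal absolute row sums are below $1/2$, and $K\succeq\frac12\mathrm{diag}(K)\succeq I$.

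*Length of the run.* Consider levels $0,\dots,\ell$ alone, starting with all units off. Let $T_\ell$ be the first time at which $\varphi_\ell$ is on, so $T_0=1$. We claim that $T_\ell=2T_{\ell-1}+4$.

The weights from a unit of level $\ell$ to lower levels total at most $\Lambda_\ell/1000$ in absolute value. Hence a unit of level $\ell$ stays on once it is on. Also, $\beta_\ell$ first turns on one step after $\alpha_\ell$, and $\gamma_\ell$ one step after $\beta_\ell$. Write $T=T_{\ell-1}$. Level $\ell$ is off through time $T$, when $\varphi_{\ell-1}$ turns on. So $\alpha_\ell$, $\beta_\ell$ and $\gamma_\ell$ turn on at times $T+1$, $T+2$ and $T+3$.

At time $T+2$, the unit $\beta_\ell$ is on and $\gamma_\ell$ is off. A unit of level $j<\ell$ then has field at most
$$2\Lambda_j+\sum_{j<i<\ell}10^{i-j}\Lambda_j-10^{\ell-j}\Lambda_j<0 .$$
Thus all lower units are off at time $T+3$. So is $\varphi_\ell$, which needs both $\gamma_\ell$ and $\varphi_{\ell-1}$ in order to turn on. From then on, the contributions of $\alpha_\ell$, $\beta_\ell$ and $\gamma_\ell$ to the lower fields cancel, and the lower levels repeat their run. Hence $\varphi_{\ell-1}$ turns on again at time $2T+3$, and $\varphi_\ell$ turns on at time $2T+4$.

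It follows that $T_t\ge2^t$. The dynamics are deterministic, so the state changes in every step up to time $T_t$.

*Embedding.* Let $\hat v_i$ be vectors with Gram matrix $K$, and let $f$ be a unit vector orthogonal to them. Put $b'=K\mathbf 1+2b$ and
$$v_i=\lambda\hat v_i-\frac{\lambda^2b'_i}Gf,$$
where $\lambda=2^{-C_2(t+1)}$ for a large constant $C_2$. Then $\|v_i\|\le0.1$. Since $K\succeq I$, the span of the $\hat v_i$ contains a unit vector $g$ with $\langle g,\hat v_i\rangle=-\mu$ for all $i$, where $\mu=(\mathbf 1^TK^{-1}\mathbf 1)^{-1/2}\ge(4t+1)^{-1/2}$. Let $y^*=(g-f)/\sqrt2$.

We represent a state $\chi$ by putting the copies of $-f$ and the points $(2\chi_i-1)v_i$ in the first cluster, and their negatives in the second. In the first iteration,
$$\|v_i-y^*\|^2-\|v_i-f\|^2=2\langle v_i,f-y^*\rangle\ge\lambda\mu ,$$
and the difference for $-v_i$ has the opposite sign. The points $\pm f$ have constant margins. So this iteration produces the state $\chi=0$.

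In state $\chi$, write $\omega=2\chi-\mathbf 1$. The centers are $c$ and $-c$, where $c=(-Gf+\sum_j\omega_jv_j)/(G+4t+1)$. Since $K\omega+b'=2F$,
$$\|v_i+c\|^2-\|v_i-c\|^2=\frac{4\lambda^2}{G+4t+1}\Big(2F_i+\frac{\lambda^2b'_i\langle b',\omega\rangle}{G^2}\Big).$$
The last term in the parentheses has magnitude at most $1/2$, while $|2F_i|\ge1$. So `k-means` performs one step of the network, with margin at least $\lambda^2/G$. Finally, $\langle c,f\rangle\le-0.45$, so the locations $-f$, $0.9f$, $f$ and $1.1f$ keep their sides with constant margins. Taking $C_1=2C_2$ completes the proof. □

## B k-means trace for Theorem 3.1

We work under the suppositions made in the proof of Theorem 3.1.

*Prices.* Call the price $10$ *high* and any price at most $-1$ *low*. All squared distances in $Y$ are below 5. So an item with a high price joins a cluster, and an item with a low price is stored. Prices are low by default.

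Two copies of a bit with different times differ only when the bit is 1, and then only during a fixed window. Using such differences, the gates can set the price of an item during any fixed window according to a bit computed earlier. We leave enough time between slots to evaluate the program one gate at a time. In a skipped slot, the gates load a default set of size $s$ from the current block and do not release the sensor.

Except in (3) and in the final phase, every comparison below has margin $\Omega(1/s)$. Noise changes these comparisons by $O(\nu)$, so we ignore it there.

*Loading a set.* Say that the run is *at rest with $S$* if the pan consists of the points of $S$ and the reference consists of all the residents. Without noise, the centers are then $y$ and $f$, where $y$ is the position of the pool of $S$. Note that $0.9\le\|y-f\|\le2$.

To load a set $S'$ at position $y'$, the gates make its prices high and all other prices low. Because of the order of the pools, only the cases in Table 2 occur. In each case, one iteration brings the run to rest with $S'$.

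| Case | $\Vert y'-y\Vert^2$ | $\Vert y'-f\Vert^2$ |
|---|---|---|
| $y'=y$ | $0$ | at least $0.81$ |
| $y$ and $y'$ among the $\pm v_i$ | at most $0.04$ | at least $0.81$ |
| $y$ among the $\pm v_i$, $y'=-f$ | at most $1.21$ | $4$ |
| $y=-f$, $y'=y^*$ | $2-\sqrt2$ | $2+\sqrt2$ |

Table 2: The new set always prefers the pan.

The first load takes two iterations. Before it, the pan holds only the resident at $0.9f$. The first set has $\|y\|\le0.1$, so it prefers the pan by at least $0.17$. The center of the pan then moves to within $1/3$ of $y$, and to distance more than $0.5$ from every resident. In the next iteration, the resident at $0.9f$ joins the reference, and the run is at rest.

*A query.* Consider a slot with coordinate $j$ and threshold $\theta$, with the run at rest with $S$ at position $y$. Let $e_j$ be the $j$-th unit vector of $Z$. The sensor of this slot is placed at $\bar y+e_j/10$, where $\bar y$ is the point on the line through $y$ and $f$ with
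$$\|\bar y-y\|^2-\|\bar y-f\|^2=\frac{\sigma\theta}{5\sqrt2\,s}.$$
Up to $O(\nu)$, the sensor has squared distance $\ell^2=\|y-f\|^2/4+0.01$ to both centers. Table 3 shows its prices and their effect.

| Iteration | Price of the sensor | If $\xi(S)_j>\theta$ | If $\xi(S)_j<\theta$ |
|---|---|---|---|
| $\tau$ | high | joins the pan | joins the reference |
| $\tau+1$ | $\big(1-\frac1{2s+2}\big)\ell^2$ | stays in the pan | is stored |
| $\tau+2$ onward | low | is stored | is stored |

Table 3: The trace of one query. The prices of $S$ stay high throughout.

In iteration $\tau$, let $z_S$ be the mean noise of the pan, so that $z_S-z_R=\sigma\xi(S)/(\sqrt2s)$. For a sensor point with noise $z$, the squared distance to the reference minus the squared distance to the pan is exactly
$$\frac{\sigma}{5\sqrt2\,s}\Big(\xi(S)_j-\theta+10\Big\langle z-\frac{z_S+z_R}2,\;\xi(S)\Big\rangle\Big).\tag{3}$$
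The last term in the parentheses has magnitude at most $20\nu\sqrt m\,\|\xi(S)\|_\infty$. Thus the sensor's own noise causes only a *relative* error, however small $\xi(S)$ is. Since the query is not close, both sensor points follow the sign of $\xi(S)_j-\theta$.

If the sensor joins the pan, its squared distance to the center of the pan becomes
$$\Big(\frac s{s+1}\Big)^2\ell^2\le\Big(1-\frac1{s+1}\Big)\ell^2 .$$
If it joins the reference, its squared distance to the nearer center becomes
$$\Big(\frac{Gs}{Gs+1}\Big)^2\ell^2\ge\Big(1-\frac1{4s+4}\Big)\ell^2 ,$$
because $G\ge16$. The price in iteration $\tau+1$ separates these two values with margin $\Omega(1/s)$. A reading gate with time $\tau+2$ therefore records the answer. Its only side effect is to lower a price that is already low.

During the query, the center of the pan stays within $\ell/2\le0.26\|y-f\|$ of $y$, and the center of the reference stays within $0.07$ of $f$. So the points of $S$ and the residents keep their clusters. After iteration $\tau+2$, the run is again at rest with $S$.

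*The final phase.* The run is at rest with the set chosen at $y^*$, so the centers without noise are $y^*$ and $f$. The gates now make the prices of this set low and the prices of all the other chosen sets high, permanently. The active points form the instance of Lemma 3.2 with every point repeated $2s$ times. The only difference is that two residents lie at $0.9f$ and $1.1f$. These stay with the other residents and do not change their mean.

Each chosen set has mean noise within $30\sigma\sqrt m\,\delta$ of $z_R$, and the residents have mean noise exactly $z_R$. As long as each set moves as a whole and the residents stay together, the $Z$ components of the two centers therefore differ by at most $60\sigma\sqrt m\,\delta$. The active points have no $Z$ component other than their noise. So the noise changes the difference between any point's two squared distances by at most
$$240\,\nu\sigma\sqrt m\,\delta<2^{-C_1(t+1)}/G .$$
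Here we used $\delta\le2^{-C_1t}$, $\nu\sigma=n^{-3}$ and $n\ge P^C$. By induction, every point makes the choice given by Lemma 3.2 for $2^t$ iterations. □
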